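# ONLINE VALUED CONSTRAINT MINIMIZATION WITH SWITCHING COSTS: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online submodular minimization, paying $\lambda$ for each changed coordinate gives the same minimax rate as paying $\lambda$ for each changed decision. We ask which other losses have this property when computation is unrestricted. We answer the question for every finite-valued constraint language on every finite domain. With $n$ variables, horizon $T$, and full information, the minimax regret with Hamming switching costs is either zero, or $\Theta(\min\{T,\sqrt{(1+\lambda)nT}\})$, or $\widetilde\Theta(\min\{T,\sqrt{(1+\lambda n)nT}\})$. The last case consists exactly of the languages on the NP-hard side of the Thapper–Živný dichotomy, although our lower bound uses no complexity assumption. In particular, among nontrivial Boolean languages, submodularity is necessary for the smaller rate. For every tractable language, a polynomial-time algorithm driven by a single random number attains the optimal rate.

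## 1 INTRODUCTION

We study online learning over assignments of labels from a finite set $D$ to $n$ variables. In round $t$ the learner commits to $X_t\in D^n$ and then sees a loss $f_t:D^n\to[0,1]$, fixed in advance by an oblivious adversary. Relabeling a variable costs $\lambda\ge0$. Writing $d$ for the Hamming distance, the regret with switching costs is

$$\mathcal R_T(\lambda):=\sum_{t=1}^T f_t(X_t)-\min_{x\in D^n}\sum_{t=1}^T f_t(x)+\lambda\sum_{t=2}^T d(X_t,X_{t-1}).\tag{1}$$

A learner that treats assignments as unrelated experts may pay $\lambda n$ for each switch, and it obtains regret $O(\sqrt{(1+\lambda n)nT})$. For submodular losses on $\{0,1\}^n$, Anonymous (2027) recently obtained $O(\sqrt{(1+\lambda)nT})$ by rounding all iterates with one shared threshold. Their matching lower bound holds even if an arbitrary change of decision costs only $\lambda$.

Submodularity is usually assumed for computational reasons, since an inefficient learner has regret $O(\sqrt{nT})$ for arbitrary bounded losses when $\lambda=0$. In the shared-threshold analysis, however, it also saves a factor of $\sqrt n$ in the regret. This raises our question.

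> *If running time is ignored, which structure in the losses makes Hamming movement as cheap as a unit switching cost?*

For example, Anonymous (2027) apply their result to the assignment of communicating modules to two sites (Stone, 1977). Does the rate survive a third site? Does it hold for online Max-Cut, where each loss depends on just two bits?

### 1.1 Our Contributions

**Results.** Fix a *language* $\Gamma$, that is, a finite set of local cost functions. Each loss is a mixture of these functions, applied to variables chosen by the adversary. Thapper & Živný (2016) classified the offline problems: each language is either *tractable*, and solved by a linear program, or *hard*, and able to encode Max-Cut. We separate out the *trivial* languages, for which one constant assignment is always optimal.

We prove that this classification determines the minimax regret, as shown in Table 1. Every tractable language has the submodular rate. For every hard language, treating assignments as unrelated experts is optimal up to logarithmic factors.

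**Table 1:** Bounds on $\mathcal R_T(\lambda)$ for all $T\ge1$, $\lambda\ge0$ and $n\ge n_0(\Gamma)$. Constants depend only on $\Gamma$.

| Language | Result | Regret bound |
|---|---|---|
| Trivial | Minimax value (Lemma 2) | $0$ |
| Tractable | Upper, in expectation (Theorem 4) | $O(\min\{T,\sqrt{(1+\lambda)nT}\})$ |
| | Upper, with probability $1-\delta$ (Theorem 7) | $O(\min\{T,\sqrt{(1+\lambda)nT\log(1/\delta)}\})$ |
| | Lower, in expectation (Theorem 8) | $\Omega(\min\{T,\sqrt{(1+\lambda)nT}\})$ |
| Hard | Upper, in expectation (Proposition 6, known) | $O(\min\{T,\sqrt{(1+\lambda n)nT}\})$ |
| | Lower, in expectation (Theorem 9) | $\Omega(\min\{T,\sqrt{(1+\lambda n)nT}\}/\log^3n)$ |

The lower bounds apply to computationally unbounded learners, even with at most one constraint per round. At $\lambda=0$ all nontrivial languages have the same rate, so the separation is created by the switching cost. For $\lambda=1$ and $T\ge n^2$, we obtain the following consequences (Appendix B).

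- A nontrivial Boolean language has regret $\Theta(\sqrt{nT})$ if it is submodular, and $\widetilde\Theta(n\sqrt T)$ otherwise. Max-Cut has the latter rate.
- Module assignment has regret $\Theta(\sqrt{nT})$ if the distances between sites form a line metric, and $\widetilde\Theta(n\sqrt T)$ otherwise. Three equidistant sites already give the latter rate.

**Techniques.** A general tractable language comes with no order on its labels, and hence with no threshold to share. We construct an order with a weaker property: whenever an instance has exactly two minimizers, they are comparable. The algorithm follows the leader after adding the same random unary cost to all variables. As the random parameter increases, the leader climbs a chain in this order. A double-counting argument in the plane then bounds the expected movement caused by a new loss, with no dependence on $n$.

For hard languages, we encode $\widetilde\Omega(n)$ independent two-expert problems in one assignment. Changing the answer to any one of them requires either $\widetilde\Omega(n)$ movement or a noticeable loss. The comparator is fixed, so all these problems must share the same $n$ variables. We arrange this with nested parity checks, an idea from relaxed locally correctable codes.

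## 2 RELATED WORK

**Online learning with structured losses.** Hazan & Kale (2012) introduced online submodular minimization. The closest work to ours is Anonymous (2027). We build on their use of one shared random number and on their blockwise lower-bound argument. Online Max-Cut and its multi-label generalization have been studied without switching costs (Hazan et al., 2012; Awasthi et al., 2015). For general languages, the best previous upper bound we know for Equation (1) comes from low-switching experts algorithms (Kalai & Vempala, 2005; Geulen et al., 2010). We know of no previous lower bound exceeding order $\sqrt{(1+\lambda)nT}$ for any fixed language.

**Valued constraint satisfaction.** The offline classification is due to Cohen et al. (2006) for two labels, Huber et al. (2014) for three, and Thapper & Živný (2016) in general. Its algorithmic side rests on Kolmogorov et al. (2015). Our ordering lemma is related to the analysis of oriented label pairs for conservative languages (Kolmogorov & Živný, 2013), and to monotonicity in parametric submodular minimization (Topkis, 1978). Dalmau et al. (2018) use Lipschitz rounding schemes to study offline approximation.

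**Sensitivity and codes.** Fleming & Yoshida (2024) and Fleming et al. (2026) prove unconditional polynomial lower bounds on the sensitivity of approximation algorithms, using PCP techniques. Those bounds concern the response to one input change, and they do not give regret rates. Our decoding from a uniformly chosen copy of a variable also appears in Fleming & Yoshida (2024). The nesting of codes is due to Kumar & Mon (2024), and Cohen & Yankovitz (2024) showed that expander codes suffice for it. We prove the version we need directly.

## 3 PROBLEM SETTING AND PRELIMINARIES

A *language* $\Gamma$ is a finite nonempty set of functions $\gamma:D^m\to\mathbb Q\cap[0,1]$, with arities $m\le k$. A *constraint* is a function $x\mapsto\gamma(x_{i_1},\dots,x_{i_m})$, where indices may repeat. An *instance* is a nonnegative combination of constraints, and its *weight* is the sum of the coefficients.

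A loss is *admissible* if it is an instance of weight at most one. After each round, the learner sees its weighted list of constraints. Let $\mathcal V_\Gamma(n,T,\lambda)$ be the minimax value of $\mathbb E[\mathcal R_T(\lambda)]$ over randomized learners and oblivious sequences of admissible losses.

Let $\Gamma_c$ consist of the functions obtained from $\Gamma$ by fixing any subset of arguments to labels. Let $\langle\Gamma_c\rangle$ consist of the functions obtained from rationally weighted $\Gamma_c$-instances by minimizing over some variables. Operations on labels act on tuples coordinatewise.

A *unary fractional polymorphism* is a distribution over maps $\pi:D\to D$ such that $\mathbb E\,\gamma(\pi(x))\le\gamma(x)$ for all $\gamma\in\Gamma$ and all $x$. A language is a *core* if all such distributions are supported on permutations. A distribution $\omega$ over operations $\phi:D^2\to D$ *improves* a function $F$ if

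$$\mathbb E_{\phi\sim\omega}F(\phi(x,y))\le\tfrac12\big(F(x)+F(y)\big)\qquad\text{for all }x,y.\tag{2}$$

We use the following published results. The numbering refers to arXiv:1210.2987.

**Theorem 1** (Thapper & Živný, 2016, Theorems 4–6, Corollary 1, Lemmas 1 and 5)**.** *A core $\Gamma$ satisfies exactly one of the following.*

- *(T) Some rational distribution $\omega$ over commutative idempotent operations improves every function in $\Gamma$.*
- *(MC) There are distinct labels $a,b$, a unary $g_1\in\langle\Gamma_c\rangle$ with $\arg\min g_1=\{a,b\}$, and a binary $g_2\in\langle\Gamma_c\rangle$ with $g_2(a,b)=g_2(b,a)<g_2(a,a)=g_2(b,b)$.*

*For any finite set of rational-valued functions satisfying (T), a polynomial-size linear program computes the minimum of each instance. Under (MC), minimization is NP-hard. Finally, a map $D\to D$ lies in the support of some unary fractional polymorphism if and only if it sends minimizers to minimizers in every instance.*

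Fix an inclusion-minimal set $D^\circ\subseteq D$ such that every instance has a minimizer using only labels in $D^\circ$. Let $\Gamma^\circ$ be the restriction of $\Gamma$ to $D^\circ$.

**Lemma 2.**

*(a) The language $\Gamma^\circ$ is a core, and $\mathcal V_\Gamma=\mathcal V_{\Gamma^\circ}$.*

*(b) If $\Gamma$ is a core, each label $a$ is the unique minimizer of a one-variable $\Gamma_c$-instance $h_a$.*

*(c) If $\Gamma$ is a core, then $\mathcal V_{\Gamma_c}(n,T,\lambda)=O\big(\mathcal V_\Gamma((|D|+1)n,T,\lambda)\big)$.*

*(d) The value $\mathcal V_\Gamma$ is unchanged if each loss must be a single constraint or zero.*

We call $\Gamma$ *trivial* if $|D^\circ|=1$. Otherwise we call it *tractable* or *hard* according as $\Gamma^\circ$ satisfies (T) or (MC). By Lemma 2(a), trivial languages have value zero, and we may assume from now on that $\Gamma$ is a core with $|D|\ge2$. Appendix A contains the proofs not given in the main text.

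## 4 ALGORITHMS AND EXPECTED-REGRET GUARANTEES

### 4.1 Tractable languages

Fix $\omega$ as in (T), and let $\mathcal F$ be the class of all real-valued functions that it improves. This class is closed under nonnegative combinations. By idempotence, it is also closed under fixing variables, so it contains all $\Gamma_c$-instances. Let $\mathcal U$ be its cone of unary functions.

**Lemma 3** (Ordering the labels)**.** *There are rational $u,v\in\mathcal U$, with $u$ injective, such that $r:=u-v$ has the following properties.*

1. *For distinct labels $a,b$, we have $|r(a)-r(b)|\ge1$.*
2. *Write $x\preceq y$ if $r(x_i)\le r(y_i)$ for all $i$. If a function in $\mathcal F$ has exactly two minimizers, they are comparable under $\preceq$.*

For $F\in\mathcal F$, a learning rate $\eta>0$, and $\tau\in[0,1]$, define

$$x_\tau(F):=\arg\min_{x\in D^n}\Big\{F(x)+\frac1\eta\sum_{i=1}^n\big(u(x_i)-\tau r(x_i)\big)\Big\}.\tag{3}$$

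Ties are broken by the lexicographically smallest vector $(u(x_1),\dots,u(x_n))$. Since $u-\tau r=(1-\tau)u+\tau v$, the objective belongs to $\mathcal F$.

The **shared-perturbation algorithm** draws $\tau\sim\mathrm{Unif}[0,1]$ once and plays

$$X_t=x_\tau(f_1+\dots+f_{t-1}).$$

For Boolean submodular losses one can take $u(a)=a$ and $v(a)=-a$. The algorithm then thresholds the Euclidean-regularized leader of the Lovász extensions (see Bach, 2013). It is thus a follow-the-leader counterpart of shared-threshold rounding.

Let $\rho$ be the larger of $\max u-\min u$ and $\max v-\min v$, and put $G:=k(|D|-1)$.

**Theorem 4.** *For a tractable language, the shared-perturbation algorithm satisfies*

$$\mathbb E[\mathcal R_T(\lambda)]\le\frac{\rho n}{\eta}+(1+\lambda)\eta GT.$$

*Consequently, expected regret $O(\min\{T,\sqrt{(1+\lambda)nT}\})$ is attainable in polynomial time.*

The main step is a stability bound. Define the *chain variation* of $f$ by

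$$\|f\|_{\rm ch}:=\max_{x^0\preceq x^1\preceq\dots\preceq x^m}\ \sum_{j=1}^m|f(x^j)-f(x^{j-1})|.$$

Along a chain, each variable changes at most $|D|-1$ times. Hence every admissible loss has $\|f\|_{\rm ch}\le G$.

**Proposition 5** (Dimension-free stability)**.** *For all $F,f\in\mathcal F$ on $D^n$,*

$$\mathbb E_\tau\, d\big(x_\tau(F),x_\tau(F+f)\big)\le\eta\|f\|_{\rm ch}.$$

### 4.2 Arbitrary languages

**Proposition 6** (Geulen et al., 2010)**.** *Every language satisfies $\mathcal V_\Gamma(n,T,\lambda)=O(\min\{T,\sqrt{(1+\lambda n)nT}\})$.*

*Proof.* With $N$ experts, losses in $[0,1]$, and $\eta\le1/2$, the Shrinking Dartboard algorithm has expected loss regret at most $\eta T+(\ln N)/\eta$. It switches with probability at most $\eta$ in each round. Take $N=|D|^n$ and $\eta=\sqrt{n/((1+\lambda n)T)}$, and charge $\lambda n$ per switch. If this $\eta$ exceeds $1/2$, play a fixed assignment. □

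## 5 HIGH-PROBABILITY REGRET GUARANTEES

Let $C_L:=\sum_{t=1}^L d(X_t,X_{t+1})$, which the learner can compute after round $L$. The proof of Theorem 4 shows that, for every $\tau$, every $L$, and every comparator $x$,

$$\sum_{t=1}^L\big(f_t(X_t)-f_t(x)\big)+\lambda\sum_{t=2}^L d(X_t,X_{t-1})\le\frac{\rho n}{\eta}+(1+\lambda)C_L.\tag{4}$$

We can therefore restart whenever $C_L$ becomes large. This is the restarting method of Altschuler & Talwar (2018), used as in Anonymous (2027).

**Theorem 7.** *For every tractable language and every $\delta\in(0,1/2)$, there is a learner that satisfies, with probability at least $1-\delta$,*

$$\mathcal R_T(\lambda)=O\Big(\min\big\{T,\sqrt{(1+\lambda)nT\log(1/\delta)}\big\}\Big).$$

## 6 LOWER BOUNDS

Both theorems hold for all $T\ge1$, $\lambda\ge0$, and $n\ge n_0(\Gamma)$.

**Theorem 8.** *Every nontrivial language satisfies $\mathcal V_\Gamma(n,T,\lambda)=\Omega(\min\{T,\sqrt{(1+\lambda)nT}\})$.*

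**Theorem 9.** *Every hard language satisfies*

$$\mathcal V_\Gamma(n,T,\lambda)=\Omega\Big(\frac{\min\{T,\sqrt{(1+\lambda n)nT}\}}{\log^3n}\Big).$$

They follow from a common criterion. It describes $K$ two-expert problems whose answers the comparator can choose independently, while the learner needs movement $\Delta$ to change an answer.

**Lemma 10.** *Let $K\ge1$ and $\alpha,\Delta>0$. For $j\in[K]$ and $\sigma\in\{0,1\}$, let $\ell_j^\sigma:D^n\to\mathbb R$ be such that $\alpha\ell_j^\sigma$ is admissible up to an additive constant. Assume the following.*

1. *For each $j$, there is a function $\psi_j$ with $|\psi_j(x)-\psi_j(y)|\le d(x,y)/\Delta$, $\ell_j^0\ge\psi_j$, and $\ell_j^1\ge1-\psi_j$.*
2. *For each $\theta\in\{0,1\}^K$, some $x^\theta$ satisfies $\ell_j^\sigma(x^\theta)=\mathbf 1\{\sigma\ne\theta_j\}$ for all $j,\sigma$.*

*Then the minimax regret is at least $\frac1{15}\min\{\alpha T,\sqrt{\alpha(\alpha+\lambda\Delta)KT}\}$.*

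Theorem 8 uses one variable per problem. Constructions on disjoint sets of variables give only $K\Delta=O(n)$. The next lemma allows $K$ and $\Delta$ to be nearly linear simultaneously.

**Lemma 11** (Nested parity checks)**.** *Let $N=2^\Lambda$ be sufficiently large. For some $q=O(\Lambda\log\Lambda)$, there is a homogeneous system of three-term equations over $\mathbb F_2$, with at most $qN$ variables and at most $qN$ equations, and a set $I$ of $N/2$ variables with the following properties.*

1. *Every assignment to $I$ extends to a solution.*
2. *For each $j\in I$, there is a distribution $p_j$ over equations such that every vector $z$ with $z_j=1$ and Hamming weight below $N/q$ violates equations of total $p_j$-mass at least $\beta:=1/(16\Lambda q)$.*

A hard language can express three-term parity equations. In the $j$th problem, we penalize violated equations according to $p_j$. Two assignments with small penalty and different $j$th bits must then be at distance at least $N/q$. Appendix A.6 gives the details.

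## 7 CONCLUSION

Hamming switching costs turn the complexity dichotomy for finite-valued constraints into an unconditional dichotomy of regret rates. The submodular rate extends to all tractable languages, and every hard language is nearly as costly to learn as arbitrary bounded losses.

We leave open the exact logarithmic factor for hard languages. It would also be interesting to obtain classifications under bandit feedback and for approximation regret.

## A DEFERRED PROOFS

### A.1 Proof of the reductions (Lemma 2)

**(a)** Let $\pi$ be in the support of a unary fractional polymorphism of $\Gamma^\circ$. It sends minimizers to minimizers, so minimality of $D^\circ$ forces $\pi(D^\circ)=D^\circ$. Thus $\Gamma^\circ$ is a core. Restricting to $D^\circ$ preserves the comparator's value, so $\mathcal V_\Gamma\le\mathcal V_{\Gamma^\circ}$.

For the reverse inequality, consider a finite zero-sum game. The maximizer chooses $\gamma\in\Gamma$ and a tuple $a$ of labels. The minimizer chooses a map $z:D\to D^\circ$. The payoff is $\gamma(z(a))-\gamma(a)$.

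A mixed strategy $w$ of the maximizer defines an instance $F_w(z)=\sum w(\gamma,a)\gamma(z(a))$ on variables indexed by $D$. Some $D^\circ$-valued $z$ has $F_w(z)\le F_w(\mathrm{id})$. The minimax theorem therefore gives a random map $z:D\to D^\circ$ with $\mathbb E\,\gamma(z(a))\le\gamma(a)$ for all $\gamma,a$.

Draw this map once and apply it to all outputs of a $\Gamma$-learner. Neither the expected loss nor the movement increases.

**(b)** Call a permutation $\pi$ an *automorphism* if $\gamma\circ\pi=\gamma$ for all $\gamma\in\Gamma$. In a core, the support of a unary fractional polymorphism consists of automorphisms. To see this, take an orbit of tuples under the group generated by the support. The minimizers of $\gamma$ within that orbit are closed under the support, and hence under the group. So $\gamma$ is constant on the orbit.

We now use a standard construction (see Thapper & Živný, 2016, proof of Lemma 6). For each non-automorphism $\pi:D\to D$, Theorem 1 gives an instance $F_\pi$ with a minimizer $x^\pi$ such that $\pi(x^\pi)$ is not a minimizer. Put

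$$A(z):=\sum_\pi F_\pi(z(x^\pi)),\qquad z\in D^D.$$

This is an instance on variables $(z_a)_{a\in D}$, and the identity minimizes each summand. After scaling,

$$A(z)\ge A(\mathrm{id})+\mathbf 1\{z\text{ is not an automorphism}\}.\tag{5}$$

Obtain $h_a$ by fixing $z_b=b$ for all $b\ne a$. Any choice $z_a\ne a$ makes $z$ non-injective, so $a$ is the unique minimizer.

**(c)** Let $W$ be the weight of $A$. Given an admissible $\Gamma_c$-loss $f$, let $f(x;z)$ be the $\Gamma$-instance in which each fixed label $a$ is replaced by the variable $z_a$. Set $y(x,z):=z^{-1}(x)$ if $z$ is an automorphism, and $y(x,z):=x$ otherwise.

For an automorphism, $f(x;z)=f(y(x,z))$. Since losses lie in $[0,1]$, Equation (5) gives, for every $z$,

$$f(y(x,z))\le f(x;z)+A(z)-A(\mathrm{id}),$$

with equality when $z=\mathrm{id}$.

Run a $\Gamma$-learner on the variables $(x,z^1,\dots,z^n)$ with the admissible losses

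$$\frac1{(1+W)n}\sum_{j=1}^n\big(f_t(x;z^j)+A(z^j)\big).$$

Draw $j$ uniformly once, independently of that learner, and output $y(x,z^j)$ in each round. Comparing with the assignments $(x^*,\mathrm{id},\dots,\mathrm{id})$ shows that our expected loss regret is at most $1+W$ times the learner's. Moreover,

$$\mathbb E_j\,d\big(y(x,z^j),y(\tilde x,\tilde z^j)\big)\le d(x,\tilde x)+n\,\mathbb P_j(z^j\ne\tilde z^j)\le d(x,\tilde x)+\sum_j d(z^j,\tilde z^j).$$

Thus our expected movement is at most the learner's.

**(d)** Replace each loss by one independently sampled constraint, using the coefficients as probabilities and the zero loss with the remaining probability. Feed these samples to a learner for single constraints. Its expected loss is the same on the sampled and original sequences. The expected optimum of the sampled sequence is at most the original optimum. Its guarantee therefore transfers to all admissible losses. □

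### A.2 Proof of the ordering lemma (Lemma 3)

Call a pair of distinct labels $\{a,b\}$ an *edge* if $\phi(a,b)\in\{a,b\}$ for every $\phi$ in the support of $\omega$. For an edge, applying Equation (2) to $h_a$ shows that $\mathbb P(\phi(a,b)=a)\ge1/2$. Applying it to $h_b$ gives the reverse inequality. So both outcomes have probability $1/2$.

Fix $\phi_0$ in the support. Orient each edge as $e=(e_0,e_1)$, where $\phi_0(e_0,e_1)=e_0$. For a binary $g\in\mathcal F$ and edges $e,e'$, put

$$g[e,e']:=g(e_0,e'_0)+g(e_1,e'_1)-g(e_0,e'_1)-g(e_1,e'_0).$$

Apply a random $\phi$ to the tuples $(e_0,e'_1)$ and $(e_1,e'_0)$. The result is $(e_0,e'_0)$ with some probability $p\ge\omega(\phi_0)>0$. Both coordinates are uniform on their edges. Hence $(e_1,e'_1)$ also has probability $p$, and the other two outcomes each have probability $1/2-p$. Equation (2) becomes $p\,g[e,e']\le0$, so

$$g[e,e']\le0\qquad\text{for all binary }g\in\mathcal F\text{ and all edges }e,e'.\tag{6}$$

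**Choosing the order.** Call $e$ *coupled* if $g[e,e']<0$ for some such $g$ and $e'$. For each coupled $e$, choose witnesses $g,e'$ and define

$$r_e(a):=g(a,e'_0)-g(a,e'_1).$$

This is a difference of two members of $\mathcal U$. For every edge $\tilde e$,

$$r_e(\tilde e_1)-r_e(\tilde e_0)=-g[\tilde e,e']\ge0,$$

and the inequality is strict for $\tilde e=e$. Thus $\sum_e r_e$ increases strictly along every coupled edge.

It follows that the pairs $(u,v)\in\mathcal U^2$ for which $u-v$ increases strictly along all coupled edges form a nonempty relatively open set. Requiring $u$ and $u-v$ to be injective removes finitely many hyperplanes. None of them contains $\mathcal U^2$, because $0$ and all $h_a$ belong to $\mathcal U$. Since $\mathcal U$ is a rational polyhedral cone, a rational pair satisfies all these requirements. Scaling it gives property 1.

**Comparing two minimizers.** Suppose that $F\in\mathcal F$ has exactly two minimizers $x,y$. By Equation (2), $\phi(x,y)\in\{x,y\}$ throughout the support. Name the minimizers so that $\phi_0(x,y)=x$. Then $(x_i,y_i)$ is an oriented edge whenever $x_i\ne y_i$.

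If $x$ and $y$ differ in only one coordinate, they are comparable. Otherwise, we claim that all these edges are coupled, which gives $x\preceq y$.

Suppose $(x_i,y_i)$ is not coupled. Change the other differing coordinates from $x$ to $y$, one at a time. Every two-variable restriction of $F$ belongs to $\mathcal F$, so no such change alters the increment of $F$ along $(x_i,y_i)$. Therefore

$$F(x^{i\leftarrow y_i})-F(x)=F(y)-F(y^{i\leftarrow x_i}),$$

where the superscripts indicate replacement of coordinate $i$. Neither modified assignment equals $x$ or $y$. The left side is thus positive and the right side negative, a contradiction. □

### A.3 Proof of the stability bound (Proposition 5)

Put $R(x):=\sum_i r(x_i)$. For $\xi=(\xi_1,\dots,\xi_n)\in\mathcal U^n$, write $\xi(x):=\sum_i\xi_i(x_i)$. For $(s,\tau)\in[0,1]^2$, define

$$\Psi_{s,\tau}(x):=F(x)+sf(x)+\frac1\eta\sum_i u(x_i)-\frac\tau\eta R(x)+\xi(x).$$

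Each $\Psi_{s,\tau}$ belongs to $\mathcal F$. The term $\xi$ is used only to remove degeneracies in the analysis.

**Generic perturbations.** Call $\xi$ *generic* if both of the following hold:

- No two distinct assignments have equal values for all $(s,\tau)$.
- Only finitely many $(s,\tau)$ give equal values to three distinct assignments.

We show that generic perturbations are dense in $\mathcal U^n$. Let $V$ be the linear span of $\mathcal U^n$. Each assignment $x$ uniquely minimizes $\xi(\cdot)$ when $\xi_i=h_{x_i}$. Consequently, the evaluation functionals $\xi\mapsto\xi(x)$ on $V$ are distinct, and no three are collinear.

For distinct $x,y,z$, the map $\xi\mapsto(\xi(x)-\xi(y),\xi(x)-\xi(z))$ therefore sends $V$ onto $\mathbb R^2$. A three-way tie is a system of two linear equations in $(s,\tau)$, whose matrix does not depend on $\xi$. If the matrix is invertible, there is at most one solution. If it is singular, there is no solution unless $\xi$ lies in a proper affine subspace of $V$. The first condition likewise excludes only finitely many hyperplanes. This proves density.

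**Walls.** Fix a generic $\xi$. For distinct $x,y$, the points of $[0,1]^2$ at which both are minimizers form a compact convex subset of a line. Call this set a *wall* if it has more than one point.

At some point of a wall, $x$ and $y$ are the only minimizers. By Lemma 3, we may name them so that $x\preceq y$. Then

$$R(y)-R(x)\ge d(x,y)\ge1.$$

Along the wall, the quantity $s(f(y)-f(x))-\tau(R(y)-R(x))/\eta$ is constant. In particular, no wall is parallel to the $\tau$-axis. If $l_s$ and $l_\tau$ are the lengths of its projections onto the two axes, then

$$d(x,y)\,l_\tau\le(R(y)-R(x))\,l_\tau=\eta\,|f(y)-f(x)|\,l_s.\tag{7}$$

Let $Z$ be the set of points that have at least three minimizers, or that have two minimizers and lie on no wall. This set is finite.

**Counting with $\tau$ fixed.** Exclude the finitely many values of $\tau$ attained by $Z$ or by endpoints of walls. For any other $\tau$, the minimizers at $s=0$ and $s=1$ are unique. As $s$ increases, the minimizer changes only at a wall, between that wall's two assignments. Each wall is met at most once. By the triangle inequality and integration,

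$$\mathbb E_\tau\,d(\arg\min\Psi_{0,\tau},\arg\min\Psi_{1,\tau})\le\sum_{\rm walls}d(x,y)\,l_\tau.\tag{8}$$

**Counting with $s$ fixed.** Take a value of $s$ not attained by $Z$, and increase $\tau$. At each wall, the minimizer passes from $x$ to $y$, because $R(y)>R(x)$. The walls encountered are therefore consecutive steps of a chain under $\preceq$. Their values $|f(y)-f(x)|$ sum to at most $\|f\|_{\rm ch}$. Integrating over $s$ gives

$$\sum_{\rm walls}|f(y)-f(x)|\,l_s\le\|f\|_{\rm ch}.\tag{9}$$

Equations (7)–(9) prove the desired bound for the perturbed objectives.

**Removing the perturbation.** Let $\xi_i^*=\epsilon^iu$, with $\epsilon>0$ small enough that $\xi^*(x)$ orders assignments strictly in our lexicographic order. By density, choose generic $\xi^{(m)}$ with $m\xi^{(m)}\to\xi^*$. Fix $\tau$ and $s\in\{0,1\}$. For all sufficiently large $m$, the perturbed minimizer is unique and equals $x_\tau(F+sf)$. Bounded convergence completes the proof. □

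### A.4 Proof of the expected-regret bound (Theorem 4)

Let $P$ denote the perturbation term in Equation (3). Then $\max P-\min P\le\rho n/\eta$. Since $X_{t+1}$ minimizes $P+f_1+\dots+f_t$, induction gives the be-the-leader inequality (Kalai & Vempala, 2005):

$$P(X_1)+\sum_{t=1}^L f_t(X_{t+1})\le P(x)+\sum_{t=1}^L f_t(x).$$

Also, $f_t(X_t)-f_t(X_{t+1})\le d(X_t,X_{t+1})$, because losses lie in $[0,1]$. These inequalities prove Equation (4). Proposition 5 gives $\mathbb E\,C_T\le\eta GT$, which proves the stated bound.

Take $\eta$ rational and within a factor of two of $\sqrt{n/((1+\lambda)T)}$. If $(1+\lambda)n>T$, play a fixed assignment instead.

For the running time, $\omega$ improves the finite set $(\Gamma\cup\{u,v\})_c$. By Theorem 1, we can compute Equation (3) with $n|D|$ linear programs, fixing the variables one at a time.

It remains to discretize $\tau$. In each round, the optimal value is concave and piecewise linear in $\tau$. It has at most $(n+1)^{|D|}$ pieces, since $R$ takes at most that many values. The set of minimizers is constant inside each piece. Rounding $\tau$ to the midpoint of its dyadic interval of length $2^{-b}$ therefore alters the play with probability at most $2T(n+1)^{|D|}2^{-b}$. A suitable $b=O(\log(nT(2+\lambda)))$ changes the expected regret by at most one. □

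### A.5 Restarting analysis (Theorem 7)

Put $m:=\lceil4\ln(1/\delta)\rceil$. If $(1+\lambda)nm>T$, play a fixed assignment. Otherwise, divide the horizon into at most $m$ segments of length at most $H:=\lceil T/m\rceil$, and set

$$\eta:=\sqrt{\frac{nm}{(1+\lambda)T}},\qquad B:=4\eta GH.$$

A *run* starts the algorithm with an empty history and a fresh $\tau$. It stops when its segment ends or after the first round in which its monitor $C_L$ exceeds $B$. The next run then begins.

Conditionally on earlier runs, Proposition 5 and Markov's inequality show that a run finishes its segment with probability at least $3/4$. By stochastic domination and Hoeffding's inequality, the probability of needing more than $2m$ runs is at most

$$\mathbb P\big(\mathrm{Bin}(2m,3/4)<m\big)\le e^{-m/4}\le\delta.$$

Each monitor ends at most $B+n$, and each restart costs at most $\lambda n$. Summing Equation (4) over at most $2m$ runs gives

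$$\mathcal R_T(\lambda)\le2m\Big(\frac{\rho n}\eta+(1+\lambda)(B+n)+\lambda n\Big)=O\big(\sqrt{(1+\lambda)nTm}\big).\qquad\square$$

### A.6 Lower bound analysis

*Proof of Lemma 10.* Set

$$L:=\min\{T,\lfloor\lambda\Delta/\alpha\rfloor+1\},\quad B:=\lfloor T/L\rfloor,\quad K':=\min\{K,B\},\quad m:=\lfloor B/K'\rfloor.$$

Assign $m$ blocks of $L$ rounds to each $j\in[K']$. In each block, draw an independent fair bit $\sigma$ and use the loss $\alpha\ell_j^\sigma$ throughout. Remaining rounds have zero loss. Additive constants do not affect regret.

Write $\psi_j^0:=\psi_j$ and $\psi_j^1:=1-\psi_j$. Suppose the learner starts a block at $x$ and moves a total distance $C$ within it. Its loss plus its switching cost within the block is at least

$$\alpha L\psi_j^\sigma(x)-\frac{\alpha(L-1)C}{\Delta}+\lambda C\ \ge\ \alpha L\psi_j^\sigma(x).$$

Since $x$ is independent of $\sigma$, the right side has expectation $\alpha L/2$.

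Let $\theta_j$ be a majority bit among the blocks assigned to $j$. On those blocks, $x^\theta$ has loss $\alpha L(m-|S|)/2$, where $S$ is a sum of $m$ independent random signs. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{m/3}.$$

Using $m\ge B/(2K')$ and $LB\ge T/2$, the expected regret is at least

$$\frac{\alpha LK'}2\sqrt{\frac m3}\ \ge\ \frac{\alpha}{4\sqrt6}\min\{T,\sqrt{KLT}\}.$$

Either $L=T$ or $L\ge(1+\lambda\Delta/\alpha)/2$, and both cases give the claim. Averaging yields a deterministic loss sequence for each learner. □

*Proof of Theorem 8.* Adding unused variables cannot decrease the minimax value. By Lemma 2(c), it therefore suffices to treat $\Gamma_c$.

Take unary instances $h,h'$ with different unique minimizers, as provided by Lemma 2(b). The concave function

$$s\mapsto\min_{c\in D}\{(1-s)h(c)+sh'(c)\}$$

has a breakpoint $s\in(0,1)$, since otherwise one label would minimize both $h$ and $h'$. At this breakpoint, two minimizing labels $a,b$ have different slopes. We can name them so that

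$$\kappa:=(1-s)(h(b)-h(a))=s(h'(a)-h'(b))>0.$$

Set $w^0:=(1-s)(h-h(a))/\kappa$ and $w^1:=s(h'-h'(b))/\kappa$. Then $w^0+w^1\ge1$ everywhere. The pair $(w^0,w^1)$ equals $(0,1)$ at $a$ and $(1,0)$ at $b$.

Lemma 10 now applies with $\ell_j^\sigma(x)=w^\sigma(x_j)$, $\psi_j=\ell_j^0$, $K=n$, and positive constants $\alpha,\Delta$. □

*Proof of Lemma 11.* Write $\kappa(q):=\lceil8\ln(eq)\rceil+1$. Let $q\ge4$ be the least power of two with $q\ge2\Lambda\kappa(q)$, and put $\kappa:=\kappa(q)$. Then $q=O(\Lambda\log\Lambda)$, and $2q\le N$ for large $N$.

**Checks at one scale.** Fix $b\in\{2q,4q,\dots,N\}$. A *check* requires the sum of $q$ positions of a vector in $\mathbb F_2^b$ to vanish. Draw $m_b:=\kappa b/q$ checks, choosing all positions independently and uniformly.

A vector of relative weight $p\in[1/(2q),1/q)$ violates a random check with probability

$$\frac{1-(1-2p)^q}{2}\ge\frac{1-e^{-1}}2>\frac5{16}.$$

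By Hoeffding's inequality, it violates fewer than $m_b/16$ checks with probability at most $e^{-m_b/8}$. There are at most $(eq)^{b/q}<e^{m_b/8}$ such vectors. We can therefore fix checks such that each of these vectors violates at least a $1/16$ fraction.

**Nesting.** For every such $b$, impose these checks on each dyadic block of length $b$ in $[N]$. The total number of checks is at most $\Lambda\kappa N/q\le N/2$. The solution space has dimension at least $N/2$, so it projects onto all assignments to some set $I$ of $N/2$ coordinates.

Suppose $z_j=1$ and $z$ has weight below $N/q$. The dyadic block of length $q$ containing $j$ has relative weight at least $1/q$, whereas $[N]$ does not. Consider the smallest larger dyadic block containing $j$ whose relative weight is below $1/q$. One of its halves has relative weight at least $1/q$, so its own relative weight is at least $1/(2q)$. At least a $1/16$ fraction of its checks is violated.

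**Three-term equations.** Split each check into $q-2$ three-term equations, using $q-3$ new variables for partial sums. A satisfied check extends to a solution of its equations. A violated check forces at least one violated equation, because the equations sum to the check. There are at most $qN$ variables and at most $qN$ equations.

To sample from $p_j$, choose a uniform scale $b$, a uniform check in the block of that length containing $j$, and a uniform equation of that check. The violated mass is at least $1/(16\Lambda q)$. □

In the remainder of this section, assume (MC) and rename its labels $a,b$ as $0,1$.

**Lemma 12** (Parity gadget)**.** *There is a function $J(x,y,z;w)\ge0$, equal to a $\Gamma_c$-instance plus a constant, with a constant number of auxiliary variables $w$, such that:*

- *$\min_wJ=0$ if $(x,y,z)\in\{0,1\}^3$ has even parity;*
- *$\min_wJ\ge1$ for every other triple in $D^3$.*

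*Proof.* Call a function on Boolean inputs *available* if it agrees there, up to an additive constant, with a member of $\langle\Gamma_c\rangle$. Available functions are closed under nonnegative rational combinations and under fixing variables. They are also closed under minimizing over a Boolean variable, because a large multiple of $g_1$ confines that variable to $\{0,1\}$.

The function $g_2$ makes $\mathbf 1\{x=y\}$ available. Hence so is

$$\mathbf 1\{x\ne y\}=\min_{w\in\{0,1\}}\big(\mathbf 1\{x=w\}+\mathbf 1\{w=y\}\big).$$

Fixing a variable gives $\pm x$. The identity $\mathbf 1\{x=y\}=1-x-y+2xy$ then gives $\pm xy$. Thus all rational quadratic polynomials are available, and so is

$$\min_{w\in\{0,1\}}(x+y+z-2w)^2=x\oplus y\oplus z.$$

Add a large multiple of $g_1(x)+g_1(y)+g_1(z)$. The minimizers over $D^3$ are now exactly the Boolean triples of even parity. Subtract the minimum and rescale. □

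*Proof of Theorem 9.* We again work in $\Gamma_c$. Take the system from Lemma 11, and introduce a $D$-valued variable for each of its variables. Introduce separate auxiliary variables $w_e$ for each equation $e$, and $w_j$ for each $j\in I$. The total number of variables is $O(qN)$.

Write $x$ for an assignment to all these variables, and $x_e$ for the triple occurring in $e$. For $j\in I$, define

$$H_j(x):=\frac2\beta\sum_e p_j(e)J(x_e;w_e)+J(x_j,x_j,0;w_j).$$

Shift and scale $h_0,h_1$ so that $h_\sigma\ge0$, $h_\sigma(\sigma)=0$, and $h_\sigma(1-\sigma)=1$. Put

$$\ell_j^\sigma(x):=H_j(x)+h_\sigma(x_j).$$

Up to additive constants, these are instances of weight $O(1/\beta)$. We may therefore take $\alpha=\Omega(\beta)$ in Lemma 10, with $K=N/2$ and $\Delta=N/q$.

**The comparators.** Given $\theta\in\{0,1\}^I$, extend it to a solution of the parity system. Then choose the auxiliary variables so that every copy of $J$ vanishes. This is possible because different copies have disjoint auxiliary variables. The resulting assignment satisfies condition 2 of Lemma 10.

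**The separation.** Let

$$Z_j^\sigma:=\{x:H_j(x)<1,\ x_j=\sigma\}.$$

Both sets are nonempty. The last term of $H_j$ ensures that every $x$ with $H_j(x)<1$ belongs to one of them.

Define $\bar x_i:=\mathbf 1\{x_i=1\}$ on the variables of the parity system. If $\bar x$ violates $e$, then $J(x_e;w_e)\ge1$. Thus $H_j(x)<1$ implies that $\bar x$ violates $p_j$-mass less than $\beta/2$.

For $x\in Z_j^0$ and $y\in Z_j^1$, the vector $\bar x\oplus\bar y$ has $j$th coordinate one and violates mass less than $\beta$. Lemma 11 gives $d(x,y)\ge\Delta$.

Now set $\psi_j(x):=\min\{1,d(x,Z_j^0)/\Delta\}$. This function is $1/\Delta$-Lipschitz and equals $\sigma$ on $Z_j^\sigma$. The inequalities $\ell_j^0\ge\psi_j$ and $\ell_j^1\ge1-\psi_j$ hold on these two sets by the normalization of $h_0,h_1$. They hold elsewhere because $H_j\ge1$. This verifies condition 1.

**The parameters.** Choose the largest $\Lambda$ for which the construction fits in $\lfloor n/(|D|+1)\rfloor$ variables. Then $\Lambda=\Theta(\log n)$ and $N=\Omega(n/(\Lambda\log\Lambda))$. Hence $\alpha=\Omega(1/\log^3n)$ and

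$$\alpha\Delta K=\Omega\Big(\frac{N^2}{\Lambda q^2}\Big)=\Omega\Big(\frac{n^2}{\Lambda^5\log^4\Lambda}\Big)=\Omega\Big(\frac{n^2}{\log^6n}\Big).$$

Lemmas 10 and 2(c) give

$$\mathcal V_\Gamma(n,T,\lambda)=\Omega\Big(\frac{\min\{T,n\sqrt{\lambda T}\}}{\log^3n}\Big).$$

Taking the larger of this bound and Theorem 8 completes the proof. □

## B EXTENSIONS AND LIMITATIONS

### B.1 Boolean losses

**Corollary 13.** *A nontrivial Boolean language has the tractable rate in Table 1 if all its functions are submodular, and the hard rate otherwise.*

*Proof.* Such a language is a core. The only commutative idempotent Boolean operations are minimum and maximum. By the first paragraph of Appendix A.2, any $\omega$ satisfying (T) gives each probability $1/2$. Equation (2) is then the submodular inequality. □

Max-Cut corresponds to the single function $\mathbf 1\{x=y\}$, which is nontrivial and not submodular.

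### B.2 Online assignment to several execution sites

Let $D$ be a set of at least two sites with a rational metric $\mu\le1$. The language

$$\Gamma_\mu:=\{\mu\}\cup\{x\mapsto\mathbf 1\{x=a\}:a\in D\}$$

models arbitrary execution costs, together with communication costs proportional to distance.

**Corollary 14.** *The language $\Gamma_\mu$ has the tractable rate if $\mu$ embeds isometrically in the real line, and the hard rate otherwise.*

*Proof.* The unary costs can make any label uniquely optimal, so $\Gamma_\mu$ is a nontrivial core. For a line metric, the uniform distribution over minimum and maximum satisfies (T).

Conversely, assume (T). Applying Equation (2) to the unary indicators shows that every pair of labels is an edge. The orientation in Appendix A.2 is therefore a tournament. For a directed path $a\to b\to c$, Equation (6) gives

$$\mu(a,b)+\mu(b,c)\le\mu(a,c).$$

The triangle inequality forces equality. This excludes directed triangles, so the tournament is a total order. Distances add along this order, which gives an isometric embedding in the line. □

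### B.3 Scope of the bounds

The classification concerns a fixed language and losses of bounded total weight. We have not optimized the dependence of the constants on the language.

The regret bounds in Theorems 4 and 7 apply more widely. They require only that the losses take values in $[0,1]$, belong to $\mathcal F$, and have bounded chain variation. Every submodular $f:\{0,1\}^n\to[0,1]$ has chain variation at most two (Anonymous, 2027, Lemma 1). These theorems therefore also recover that paper's full-information rates without any bound on arity.
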